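# On the Cost of Constraints in Stochastic Discontinuous Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin proposed to treat constrained discontinuous problems by averaging the objective with a mollifier and applying a projected stochastic gradient method. We study how many simulation runs the averaged problem requires. The performance function is bounded and has $n$ variables, and the first-order optimality condition must hold to a small accuracy $\varepsilon$, measured at the smoothing scale.

For the Gaussian mollifier, $O(n/\varepsilon^3)$ runs suffice on every compact convex set. We construct a thin box on which every method needs at least $c\,n/(\varepsilon^3\ln^4(n/\varepsilon))$ runs, even for deterministic, exactly observed functions with values 0 and 1. This lower bound holds for all sub-Gaussian mollifiers with integrable gradient, provided $C\ln(1/\varepsilon)\le n\le\exp(c\,\varepsilon^{-1/2})$.

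The shape of the feasible set matters. For the Gaussian mollifier and $n$ at least a fixed power of $1/\varepsilon$, only $18n/\varepsilon^2$ runs are needed on any Euclidean ball.

## 1 Introduction

Decisions about engineered and environmental systems are often judged by whether something happens: a component fails, a deadline is missed, a deposition exceeds a critical load. A simulation model of such a system reports a number that jumps as the decision changes, so local slopes give no guidance. The decision is usually restricted too, if only by upper and lower limits on each variable. Each run of the model may be expensive.

Ermoliev and Norkin [10], extending Ermoliev, Norkin and Wets [11], gave a general way to handle these problems. The objective is averaged with a mollifier, the feasible set is slightly enlarged, and a projected stochastic gradient method seeks a stationary point of the resulting smooth problem ([10], (34)–(35)). Their results concern optimality conditions and convergence. They name the design of procedures and the choice of mollifiers as further tasks. Here we ask how much either can achieve.

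There are two sources of cost. One estimate of the averaged gradient to accuracy $\varepsilon$ takes about $n/\varepsilon^2$ runs. A nonconvex search may also pass through about $1/\varepsilon$ regions in which the gradients are unrelated. The question is whether these costs multiply.

The answer depends on the feasible set. On a suitable thin box they do multiply, up to logarithms, for every method and for a wide range of dimensions and mollifiers. On a ball, with Gaussian smoothing in sufficiently high dimension, they do not: the whole nonconvex problem has the same order of cost as one gradient estimate. Thus the lower bound cannot come from a difficult objective alone. In our example, the direction that leads to the next region is statistically hidden in the gradient and is exposed by projection on the box.

Section 2 states the problem and reviews known bounds. Section 3 contains the lower bound for boxes, and Section 4 treats balls. Section 5 lists limitations and open questions. The longer proofs are collected in Section 6.

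## 2 Smoothed Problems with Constraints

### 2.1 Mollifiers and approximate stationarity

Let $f:R^n\times\Omega\to[-1,1]$ be jointly measurable, and let $F(x)=\mathbf Ef(x,\omega)$. Let $K\subset R^n$ be compact and convex, with normal cone $N_K(x)$ and projection $\Pi_K$. Denote the Euclidean unit ball by $\mathbf B$. As in [10], a function is *strongly lower semicontinuous* if it is lower semicontinuous and its value at each point is a limit of its values at continuity points converging to that point.

**Definition 2.1.** A probability density $\psi$ on $R^n$ is an *admissible mollifier* if its weak gradient is integrable and a vector $Z$ with density $\psi$ satisfies
$$\mathbf P(|\langle h,Z\rangle|\ge t)\le 2e^{-t^2/2}\qquad(\|h\|=1,\ t>0).$$
The averaged function is $F_\theta(x)=\mathbf EF(x+\theta Z)$.

The function $F_\theta$ is continuously differentiable. Admissible mollifiers include the standard Gaussian density, smooth densities supported in $\mathbf B$, and products of smooth symmetric densities supported in $[-1,1]$.

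**Definition 2.2.** A point $x\in K$ is *$\varepsilon$-stationary for $F$* if
$$\theta\,\operatorname{dist}\bigl(-\nabla F_\theta(x),N_K(x)\bigr)\le\varepsilon .$$
A *run* returns $f(x,\omega)$ at any chosen $x\in R^n$, with a fresh $\omega$. Let $\mathcal N(K,\theta,\varepsilon)$ be the least $N$ such that some adaptive randomized method, using at most $N$ runs, returns an $\varepsilon$-stationary point with probability at least $2/3$ for every $f$.

The method knows $K$, $\theta$ and $\psi$, and its computations are free. The factor $\theta$ makes the criterion invariant under rescaling, so we put $\theta=1$ in all constructions and proofs. The relaxed problem (34) of [10] corresponds to a feasible set $K+r\mathbf B$.

### 2.2 Basic search procedures and known bounds

Let the mollifier be Gaussian, and write $G=F_1$. Differentiating the density, and using $\mathbf E|Z_1|<1$ and $\mathbf E|Z_1^2-1|<1$, gives
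$$|G|\le1,\qquad\|\nabla G\|\le1,\qquad\|\nabla^2G\|\le1. \tag{1}$$

The vector $\xi(x)=f(x+Z,\omega)Z$ has mean $\nabla G(x)$ and second moment at most $n$. The standard analysis of projected steps with batches of such estimates gives $O(n/\varepsilon^4)$ runs (see Ghadimi, Lan and Zhang [13], and Nesterov and Spokoiny [16] for related Gaussian methods). Convergence with vanishing smoothing was studied by Gupal and Norkin [14], and recently in [1] and [18].

One power of $\varepsilon$ can be saved with known tools. For $\|d\|\le1$ put
$$\zeta(x,d)=f(x+Z,\omega)\bigl[(Z-d)e^{\langle d,Z\rangle-\|d\|^2/2}-Z\bigr].$$
For $\|d\|>1$ put $\zeta(x,d)=\xi(x+d)-\xi(x)$. Let $Q=\lceil16/\varepsilon\rceil$, choose $x^0\in K$, and iterate
$$x^{j+1}=\Pi_K(x^j-v^j/2),\qquad j=0,\dots,Q^2-1. \tag{2}$$
If $Q$ divides $j$, then $v^j$ is the mean of $nQ^2$ independent copies of $\xi(x^j)$. Otherwise it is $v^{j-1}$ plus the mean of $5nQ$ independent copies of $\zeta(x^{j-1},x^j-x^{j-1})$. The output is chosen uniformly from $x^1,\dots,x^{Q^2}$.

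**Proposition 2.1.** *For the Gaussian mollifier and every compact convex $K$, procedure (2) gives $\mathcal N(K,\theta,\varepsilon)\le11n\lceil16/\varepsilon\rceil^3$.*

A proof is included in Section 6.1, but the idea is not new. It combines recursive variance reduction (Fang et al. [12]) with likelihood ratios, as in Xu, Gao and Gu [20]; see also Carmon et al. [6].

Earlier lower bounds do not show whether this is optimal. Bounds for convex problems (Shamir [17], Duchi et al. [9]) capture the statistical cost of learning a direction. Bounds for nonconvex problems with gradient observations (Carmon et al. [5], Arjevani et al. [2]) capture the length of the search but contain no factor $n$.

For Lipschitz sample functions and $(\delta,\varepsilon)$-Goldstein stationarity, Buzaglo and Kornowski [3] attain order $n\delta^{-1}\varepsilon^{-3}$, up to logarithms, under convex constraints. They report a matching lower bound of Zhang et al. for queries in a bounded ball. The function class and the criterion there differ from ours. In our setting the analogous product bound fails on balls in high dimension (Theorem 4.1).

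## 3 Box Constraints

### 3.1 The lower bound

**Theorem 3.1.** *Let $n\ge3$, $0<\varepsilon<1$ and $\ell=\ln(n/\varepsilon)$. Assume*
$$n\ge10^5\ell,\qquad\varepsilon\ell^2\le10^{-10}.$$
*There is a box $K$, depending only on $n,\theta,\varepsilon$, such that for every admissible mollifier and every $0\le r\le\theta$,*
$$\mathcal N(K+r\mathbf B,\theta,\varepsilon)\ge\frac{c\,n}{\varepsilon^3\ell^4},$$
*where $c>0$ is an absolute constant. The bound holds even for methods that need only succeed on deterministic, strongly lower semicontinuous functions with values in $\{0,1\}$.*

The proof is completed in Section 6.5. Since the functions are deterministic, common random numbers cannot help. The box has one long side, and its cross-section is a cube of diameter of order $\theta\ell$.

### 3.2 Exact values and coin tosses

For a function $p:R^n\to[0,1]$, a *toss at $x$* is an independent bit with mean $p(x)$. A discontinuous function can store such bits in small cells, so its exact values need not be more informative than tosses.

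**Proposition 3.1.** *Fix an admissible mollifier and a compact convex feasible set. Suppose a method with $N$ runs finds an $\varepsilon$-stationary point with probability at least $2/3$ for every deterministic, strongly lower semicontinuous $F:R^n\to\{0,1\}$. Let $p:R^n\to[0,1]$ be a random continuous function. Then some method with at most $N$ tosses finds a $2\varepsilon$-stationary point for $p$ with overall probability at least $0.6$.*

The proof is in Section 6.2.

### 3.3 A linear function with a hidden direction

We use moment matching, a device from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny [15], Cai and Low [4]).

**Proposition 3.2.** *Let $k\ge1$ be an integer and $\alpha=1/(100k)$. There is a probability measure $\nu$ on $[-1,1]$ with $\nu\{\alpha\}\ge0.98$ whose odd moments of order at most $k$ vanish.*

*Proof.* For an odd polynomial $P$ of degree at most $k$, Bernstein's inequality gives
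$$|P(\alpha)|\le2k\alpha\max_{[-1,1]}|P|=0.02\max_{[-1,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, the functional $P\mapsto-P(\alpha)$ is represented by a signed measure of variation at most $0.02$. Reflect its negative part about the origin and reverse the sign of that part. This gives a positive measure $\nu'$ with the same integrals of odd functions. Normalize $\delta_\alpha+\nu'$. □

Let $\mu\in R^m$ have independent coordinates with law $\nu$. For a sign vector $\kappa$, called a *key*, put $u=\kappa\circ\mu$, the coordinatewise product.

The function $\langle u,y\rangle$ is maximized on the cube $[-1,1]^m$ at $\operatorname{sign}u$, which agrees with $\kappa$ in most coordinates. Yet $\mathbf E\langle u,\kappa\rangle=0$, because the few exceptional coordinates cancel the rest. The next statement shows that even adaptive observations reveal almost nothing about $\kappa$.

**Proposition 3.3.** *A deterministic procedure observes $M$ bits. Given the earlier bits, each has mean*
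$$A+B\sin\langle u,z\rangle,$$
*where $A,B,z$ depend only on the earlier bits. Suppose that $A\pm B\in[1/4,3/4]$, $|B|\le\beta$, $\|z\|_\infty\le\delta\le1/4$, and*
$$M\beta^2\delta^2\le k/300.$$
*Let $\mathbf P_\kappa$ be the law of the bits when $u=\kappa\circ\mu$. Then any two laws $\mathbf P_\kappa,\mathbf P_{\kappa'}$ are within $m2^{-k}$ in total variation.*

The proof is in Section 6.3.

### 3.4 A chain of keys

We now arrange many keys so that they must be found in order. Hidden paths and chains are standard in lower bounds (Vavasis [19], Carmon et al. [5]). The feature of this chain is that the constraints supply each link.

Under the assumptions of Theorem 3.1, put
$$m=\Bigl\lfloor\frac{n-1}2\Bigr\rfloor,\quad k=\lceil3\ell\rceil,\quad L=200\ell,\quad Y=5\sqrt\ell,\quad T=\Bigl\lfloor\frac{10^{-7}}{\varepsilon kL}\Bigr\rfloor .$$
Then $\ell\ge20$, $1\le T\le1/(\varepsilon\ell)$, $m\ge40000\ell$ and $L/\sqrt m\le\sqrt\ell$. The box is
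$$K=[0,LT]\times\bigl[-L/\sqrt m,\ L/\sqrt m\bigr]^{n-1}.$$

Call $s=x_1/L$ the *clock*, and let $\bar s$ be $s$ truncated to $[-1,T+1]$. The next $2m$ coordinates form two *registers* of length $m$. Odd indices $t$ use the first register and even indices use the second. Let $y^t(x)$ be the register of index $t$, with each coordinate truncated to $[-Y,Y]$.

For $t=1,\dots,T$, independently draw a uniform key $\kappa_t\in\{\pm1\}^m$ and a vector $\mu_t$ with law $\nu^{\otimes m}$. Put $u_t=\kappa_t\circ\mu_t$ and
$$a_t(x)=\frac{\langle u_t,y^t(x)\rangle}{L\sqrt m},\qquad b_t(x)=\frac{\langle\kappa_t,y^t(x)\rangle}{L\sqrt m},\qquad a_0=0,\quad b_0=1.$$
On $K$ these quantities lie in $[-1,1]$. Write $[z]=\min\{1,\max\{0,z\}\}$, and define
$$\varphi_t(s)=[3-5|s-t|],\qquad\chi_t(s)=[9-10|s-t|],$$
$$\Theta=\sum_{t=0}^T\varphi_t(s)[10b_t-4],\qquad\Gamma=\sum_{t=0}^T\chi_t(s)[10b_t-1],\qquad D=\sum_{t=0}^T\chi_t(s)(1+\sin a_t).$$
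Finally, set
$$H=100\,\bar s\,(1-2\Theta)-\Gamma D,\qquad p=\frac12+\frac H{1000T}. \tag{3}$$

The functions $\varphi_t$ sum to 1 on $[-0.4,T+0.4]$. Everywhere $0\le\Theta\le1$, $0\le\Gamma\le2$ and $0\le D\le4$. Hence $p\in[1/4,3/4]$.

The first term of $H$ drives the clock forward when the registers hold the current keys, and backward when they hold none. Once one key is held, the second term pulls the other register toward a vertex close to the neighbouring key.

The simpler choice $u_t=\kappa_t$ would not hide the next key. A crude estimate of $u_t$, scaled to length $\sqrt m$, would already make $b_t$ large. Points at that distance cannot be ignored, since the Gaussian mollifier itself samples there.

Call an instance *regular* if every $\mu_t$ has at least $0.95m$ coordinates equal to $\alpha$. By Hoeffding's inequality, regularity fails with probability at most $Te^{-0.0018m}\le e^{-\ell}$.

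**Proposition 3.4.** *Let the instance be regular, the mollifier admissible, and $0\le r\le1$. If $x$ is $2\varepsilon$-stationary for $p$ on $K+r\mathbf B$, then $b_T(x)>0.1$.*

The proof is in Section 6.4.

## 4 Ball Constraints

In this section the mollifier is Gaussian.

**Theorem 4.1.** *(i) There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-C}$. If $K$ is a Euclidean ball of any radius, or a compact convex set containing a ball of radius $30\theta/\varepsilon$, then*
$$\mathcal N(K,\theta,\varepsilon)\le18n/\varepsilon^2.$$

*(ii) If $0<\varepsilon\le1/60$, $n\ge6$ and $K$ is a ball of radius $\theta$, then $\mathcal N(K,\theta,\varepsilon)\ge n/(9000\varepsilon^2)$.*

The proof is in Section 6.7. For $n=\lceil\varepsilon^{-C}\rceil$ and $\varepsilon\to0$, the box of Theorem 3.1 is therefore harder than every ball by a factor of order at least $\varepsilon^{-1}\ln^{-4}(1/\varepsilon)$.

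### 4.1 Large errors with small effects

Replace each observed value of $f$ by a random sign with that mean. Then $\xi(x)=\pm Z$ still has mean $\nabla G(x)$. For $\rho\ge1$ define the seminorm
$$\|w\|_*=\sup_{\|x\|\le\rho}|\langle\nabla G(x),w\rangle|\le\|w\|.$$

**Proposition 4.1.** *Let $w$ be the error of the mean of $b$ independent copies of $\xi$ at any fixed point. Then*
$$\mathbf Eww^{\top}\preceq I/b,\qquad\mathbf E\bigl|\|w\|^2-n/b\bigr|\le6\sqrt n/b,\qquad\mathbf E\|w\|_*\le4\rho/\sqrt b. \tag{4}$$
*Moreover, for $\|x\|,\|x'\|\le\rho-1$,*
$$\|\nabla G(x)-\nabla G(x')\|\le2\sqrt{\|x-x'\|_*}. \tag{5}$$

Thus a sampling error can be long and still have almost no effect on $\nabla G$. The proof, in Section 6.6, uses the entropy method of Catoni and Giulini [7]. The idea of working with gradients of a Gaussian average without learning their coordinates appears in De, Mossel and Neeman [8].

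### 4.2 A procedure with one accurate estimate

Let $K=R\mathbf B$, and put
$$b_0=\lceil16n/\varepsilon^2\rceil,\quad\sigma=\sqrt{n/b_0},\quad S=\lceil\sigma^{-30}\rceil,\quad\gamma=\frac{\sigma^2}{20\sqrt S}.$$
Then $\varepsilon/5\le\sigma\le\varepsilon/4$. The main case is $\sigma\le R\le6/\sigma$. Starting from $v_0=v_0'=0$, compute for $j=0,\dots,S-1$
$$x_j=\frac{-Rv_j}{\sqrt{\max\{\langle v_j,v_j'\rangle,0\}+\sigma^2}},\qquad
\begin{aligned}v_{j+1}&=(1-\gamma)v_j+\gamma\hat g_j,\\ v'_{j+1}&=(1-\gamma)v'_j+\gamma\hat g'_j.\end{aligned} \tag{6}$$
Here $\hat g_j$ and $\hat g_j'$ are independent means of $\lceil n/S\rceil$ copies of $\xi(x_j)$.

Choose $J$ uniformly from $\{0,\dots,S-1\}$. Let $\hat v$ be the mean of $b_0$ new copies of $\xi(x_J)$, and return
$$\hat x=-R\hat v/\|\hat v\|. \tag{7}$$

Minimizing a linear function on a ball only involves normalizing a vector, and its length can be predicted from crude estimates. This lets the inexpensive iteration (6) anticipate the effect of the accurate step (7).

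## 5 Conclusions

For bounded performance functions and Gaussian smoothing, the usual bound $O(n/\varepsilon^4)$ for the approach of [10] improves to $O(n/\varepsilon^3)$. In the range of Theorem 3.1, no method for general convex constraints can gain more than a further factor of order $\ln^4(n/\varepsilon)$. Exact observations, another admissible mollifier, and relaxation of the constraints by $r\le\theta$ do not remove this barrier. For Gaussian smoothing in high dimension, relaxation by $r\ge30\theta/\varepsilon$ does remove it.

Several limitations remain. The results concern the averaged problem at a fixed $\theta$. The hard box is thin, with short sides of order $\theta\ell/\sqrt n$, and we do not claim that every box is hard. The constants and the exponent $C$ in Theorem 4.1 are far from practical values. We have not determined the exact logarithmic factor or the cost for intermediate relaxation radii.

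## 6 Appendix

### 6.1 Proof of Proposition 2.1

A change of measure gives $\mathbf E\zeta(x,d)=\nabla G(x+d)-\nabla G(x)$. For $\|d\|\le1$ it also gives
$$\mathbf E\|\zeta\|^2\le e^{\|d\|^2}(n+\|d\|^2)-n\le5n\|d\|^2.$$
For $\|d\|>1$ we have $\mathbf E\|\zeta\|^2\le4n\le5n\|d\|^2$.

Put $d^j=x^{j+1}-x^j$ and $e^j=v^j-\nabla G(x^j)$. Let $\mathcal D=\sum_j\mathbf E\|d^j\|^2$ and $\mathcal E=\sum_j\mathbf E\|e^j\|^2$. Within each block of $Q$ steps the errors form a martingale, so
$$\mathbf E\|e^j\|^2\le Q^{-2}+Q^{-1}\sum_{i=Q\lfloor j/Q\rfloor}^{j-1}\mathbf E\|d^i\|^2.$$
Summation gives $\mathcal E\le1+\mathcal D$.

The projection inequality gives $\langle v^j,d^j\rangle\le-2\|d^j\|^2$. By (1),
$$G(x^{j+1})-G(x^j)\le-\|d^j\|^2+\tfrac12\|e^j\|^2.$$
Hence $\mathcal D\le2+\mathcal E/2$, so $\mathcal D\le5$ and $\mathcal E\le6$.

Since $-v^j-2d^j\in N_K(x^{j+1})$, the stationarity residual at $x^{j+1}$ is at most $\|e^j\|+3\|d^j\|$. Its mean square at the output is at most
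$$(\sqrt6+3\sqrt5)^2/Q^2<\varepsilon^2/3.$$
Markov's inequality gives the success probability. The number of runs is at most $nQ^3+10nQ^3$. □

### 6.2 Proof of Proposition 3.1

Take a cubic grid of mesh $h$ with a uniform random shift. Give each closed cube an independent bit whose mean is the value of $p$ at its centre. Let $F(x)$ be the smallest bit among the cubes containing $x$. This function is lower semicontinuous. It is strongly so, since $x$ can be approached from the interior of a cube attaining the minimum.

For a fixed value of the method's own randomization, fewer than $2^N$ points can ever be queried when all answers are bits. Almost surely none lies on a cube boundary. The method can therefore be simulated by one toss at the centre of each newly visited cube.

Fix $p$ and $\phi\in L^1(R^n)$. As $h\to0$, the mean of $\int\phi\,(F-p)$ tends to zero by dominated convergence. Given the shift, its variance is at most
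$$\|\phi\|_1\sup_{\text{cubes }I}\int_I|\phi|\longrightarrow0.$$
Both limits are uniform in the shift.

The translates of $\partial_i\psi$ by feasible points form a compact subset of $L^1$, and $|F-p|\le1$. A finite net argument shows that the difference between the averaged gradients of $F$ and $p$ tends to zero in probability, uniformly on the feasible set. This remains true after averaging over $p$.

For small $h$, that difference is at most $\varepsilon$ with probability at least $0.99$. The simulated method then succeeds with probability at least $2/3-0.01>0.6$. □

### 6.3 Proof of Proposition 3.3

Fix a set of bit strings. Fix all coordinates of $u$ except $u_i=\lambda$, and let $q(\lambda)$ be the probability of that set. It is a finite sum of products of conditional probabilities, so it extends to an entire function of $\lambda$.

Consider one observation after a fixed history, and write its mean as $\pi+\Delta(\lambda)$ with $\Delta(0)=0$. Then $\pi\in[1/4,3/4]$. For complex $|\lambda|\le4$,
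$$|\Delta(\lambda)|\le4\beta\delta\cosh1\le8\beta\delta.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}|\pi+\Delta|+|1-\pi-\Delta|&\le\Bigl(\frac{|\pi+\Delta|^2}\pi+\frac{|1-\pi-\Delta|^2}{1-\pi}\Bigr)^{1/2}\\&=\Bigl(1+\frac{|\Delta|^2}{\pi(1-\pi)}\Bigr)^{1/2}\le e^{171\beta^2\delta^2}.\end{aligned}$$
Summing over the bits, from the last to the first, gives $|q(\lambda)|\le e^{171M\beta^2\delta^2}\le2^k$ on this disc. By Cauchy's estimate, the $l$-th Taylor coefficient of $q$ has modulus at most $2^k4^{-l}$.

The variables $\mu_i$ and $-\mu_i$ lie in $[-1,1]$ and have equal moments through order $k$. Hence
$$|\mathbf Eq(\mu_i)-\mathbf Eq(-\mu_i)|\le2\sum_{l>k}2^k4^{-l}\le2^{-k}.$$
Average over the other coordinates, and change $\kappa$ into $\kappa'$ one sign at a time. □

### 6.4 Proof of Proposition 3.4

The functions $s,a_t,b_t$ are $1/L$-Lipschitz. At any clock value, at most two of the $\chi_t$ are nonzero and at most one has a nonzero derivative. It follows that $\Theta,\Gamma,D$ have Lipschitz constants at most $20/L$, $30/L$, $22/L$, and that $p$ has Lipschitz constant at most $9/L\le1$. Also, almost everywhere,
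$$|\partial_s(\Gamma D)|\le10\cdot4+2\cdot20=80. \tag{8}$$

Write $x=\bar x+e$ with $\bar x\in K$ and $\|e\|\le r$. Suppose $b_T(x)\le0.1$. Then $b_T(\bar x)<0.6$. We show that $x$ is not $2\varepsilon$-stationary.

Let $U$ be the open set of vectors $z$ such that $\|z\|_\infty<4\sqrt\ell$ and all the untruncated linear forms $s,a_t,b_t$ $(t\ge1)$ have modulus less than $0.1$ at $z$. No truncation is active on $\bar x+U$. Apply Definition 2.1 at level $3\sqrt\ell$ to the coordinate directions and to the directions of these forms. This gives
$$\mathbf P(e+Z\notin U)\le2(n+2T+1)e^{-9\ell/2}\le\varepsilon. \tag{9}$$

We claim that there is a vector $d$ such that
$$\bar x+d\in K,\qquad\|d\|\le2L,\qquad\langle\nabla H,d\rangle\le-0.09\alpha\ \text{ a.e. on }\bar x+U. \tag{10}$$
Call $t\in\{0,\dots,T\}$ *current* if $|s(\bar x)-t|\le0.7$. Throughout $\bar x+U$ we have $\chi_t=1$ for current indices and $\varphi_t=0$ for all others.

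*Case 1: every current index has $b_t(\bar x)<0.3$.* Then $0$ is not current, so $s(\bar x)>0.7$. On $\bar x+U$ we have $\Theta=0$, and (8) gives $\partial_sH\ge20$. Let $d$ decrease the clock by $1/2$.

*Case 2: every current index has $b_t(\bar x)\ge0.6$.* Then $T$ is not current, so $s(\bar x)<T-0.7$. On $\bar x+U$ we have $\Theta=1$, and (8) gives $\partial_sH\le-20$. Let $d$ increase the clock by $1/2$.

*Case 3: neither holds.* Some current index has $b$-value at least $0.3$ at $\bar x$, so $\Gamma\ge1$ on $\bar x+U$. Some current $t$ has $b_t(\bar x)<0.6$. Necessarily $t\ge1$, so $s>0$ on $\bar x+U$.

Let $d$ move the register of index $t$ from its value $y$ at $\bar x$ to
$$v=(L/\sqrt m)\operatorname{sign}u_t,\qquad\operatorname{sign}0=1.$$
Regularity gives $b_t(\bar x+d)\ge0.9$, so $b_t$ increases by at least $0.3$. The coordinates with $\mu_{ti}\ne\alpha$ contribute at most $0.1$ to this increase. Every term $u_{ti}(v_i-y_i)$ is nonnegative, and $u_{ti}=\alpha\kappa_{ti}$ on the remaining coordinates. Hence $a_t$ increases by at least $0.2\alpha$.

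Only indices at distance less than 1 from $s(\bar x)$ enter $H$ on $\bar x+U$. Among these, only $t$ uses the moved register. Thus $\Theta$ and $\Gamma$ have nonnegative derivatives along $d$. Since $|a_t|<1.1$ on $\bar x+U$,
$$\langle\nabla H,d\rangle\le-\Gamma\cos(a_t)\cdot0.2\alpha\le-0.09\alpha.$$
This proves (10).

By the choice of $T$, we have $0.09\alpha/(1000T)\ge9\varepsilon L$. Let $\bar p=\mathbf Ep(\cdot+Z)$. From (9) and (10),
$$\langle\nabla\bar p(x),d\rangle\le-(1-\varepsilon)9\varepsilon L+2\varepsilon L\le-6\varepsilon L.$$
The point $x+d$ lies in $K+r\mathbf B$, so every normal vector at $x$ has nonpositive inner product with $d$. The distance from $-\nabla\bar p(x)$ to the normal cone is therefore at least $6\varepsilon L/\|d\|\ge3\varepsilon$. □

### 6.5 Proof of Theorem 3.1

Put $M=\lfloor T^2\ell^2m\rfloor$, and suppose that a method succeeds with $N<TM$ runs. Apply Proposition 3.1 to the random function (3). Let the resulting method make extra tosses at its output, so that it makes exactly $TM$ tosses.

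Say that $x$ *opens* key $t$ if $b_t(x)>0.1$. By Proposition 3.4, some toss opens key $T$ with probability at least $0.6-e^{-\ell}$. We show that this is impossible.

For a fixed $x$ and a uniform key, Hoeffding's inequality gives
$$\mathbf P(b_t(x)>0.1)\le\exp\Bigl(-\frac{L^2}{200Y^2}\Bigr)=e^{-8\ell}. \tag{11}$$

For $j=0,\dots,T-1$, define $p^{(j)}$ by deleting the terms with $t>j$ from $\Theta$ and $\Gamma$. It has two properties:

- If $x$ opens no key with index above $j$, then $p^{(j)}(x)=p(x)$.
- Since $\chi_t\chi_{t'}=0$ for $|t-t'|\ge2$, the function $p^{(j)}$ depends only on $\kappa_1,\dots,\kappa_j$ and $u_1,\dots,u_{j+1}$.

Divide the tosses into batches $0,\dots,T-1$ of length $M$. Consider a modified experiment in which batch $j$ is answered using $p^{(j)}$. Couple it to the original experiment by using the same randomization of the method and the same uniform variables to generate the tosses.

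Let $E_j$ be the event that a toss in batch $j$ of the modified experiment opens a key with index above $j$. If no $E_j$ occurs, the two experiments coincide and key $T$ is never opened.

For $t\ge j+2$, the key $\kappa_t$ is independent of the modified experiment through batch $j$. By (11), that batch opens it with probability at most $Me^{-8\ell}$.

For $t=j+1$, condition on the method's randomization, all other pairs $(\kappa_i,\mu_i)$, and the earlier batches. These are jointly independent of $(\kappa_{j+1},\mu_{j+1})$. Batch $j$ then has the form considered in Proposition 3.3, with
$$u=u_{j+1},\qquad\beta=\frac1{500T},\qquad\delta=\frac Y{L\sqrt m}=\frac1{40\sqrt{\ell m}}.$$
Here $M\beta^2\delta^2\le\ell/(4\cdot10^8)\le k/300$.

For each value of the key, we may therefore replace the law of the batch by $\mathbf P_{(1,\dots,1)}$, at a cost of $m2^{-k}$ in probability. After this replacement the queried points are independent of the key, and (11) applies. So the batch opens key $j+1$ with probability at most $Me^{-8\ell}+m2^{-k}$.

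Since $T^2M\le e^{4\ell}$, $Tm\le e^\ell$ and $2^{-k}\le e^{-2\ell}$,
$$\sum_j\mathbf P(E_j)\le T^2Me^{-8\ell}+Tm2^{-k}\le e^{-4\ell}+e^{-\ell}<0.6-e^{-\ell}.$$
This contradiction shows that $N\ge TM$. Finally, $T$ is at least a constant multiple of $1/(\varepsilon\ell^2)$, so $TM\ge c\,n/(\varepsilon^3\ell^4)$. □

### 6.6 Proof of Proposition 4.1

Write $g=\mathbf E\xi$ and $X_i=\xi_i-g$. Since $\xi=\pm Z$, the covariance of $X_i$ is $I-gg^\top$. This proves the first bound in (4) and gives $\mathbf E\|w\|^2=(n-\|g\|^2)/b$.

The variable $\|X_i\|^2$ has standard deviation at most $\sqrt{2n}+2$. The centred sum $\sum_{i\ne j}\langle X_i,X_j\rangle$ has second moment at most $2b^2n$. Expanding $\|w\|^2$ gives the second bound.

For the third, Jensen's inequality and the inequality of arithmetic and geometric means give
$$\mathbf Ee^{\langle\xi-g,h\rangle}\le\mathbf Ee^{\langle\xi,h\rangle}\,\mathbf Ee^{-\langle\xi,h\rangle}\le(\mathbf E\cosh\langle Z,h\rangle)^2=e^{\|h\|^2}.$$
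Thus $\mathbf Ee^{\langle w,h\rangle}\le e^{\|h\|^2/b}$.

Let $\pi_x$ be the normal law with mean $x$ and covariance $I/2$, and put $\tilde G(x)=\int F\,d\pi_x$. Then $\|\nabla\tilde G\|\le\sqrt2$ and $\nabla G(x)=\int\nabla\tilde G\,d\pi_x$. Also $\mathrm{KL}(\pi_x\|\pi_0)=\|x\|^2$. The entropy inequality
$$\int\phi\,d\pi_x\le\mathrm{KL}(\pi_x\|\pi_0)+\ln\int e^\phi d\pi_0$$
yields, for $\lambda>0$,
$$\lambda\|w\|_*\le\rho^2+\ln\int2\cosh\bigl(\lambda\langle\nabla\tilde G,w\rangle\bigr)\,d\pi_0.$$
By Jensen's inequality, $\lambda\mathbf E\|w\|_*\le\rho^2+\ln2+2\lambda^2/b$. Take $\lambda=\rho\sqrt b$.

To prove (5), put $\Phi(h)=G(x+h)-G(x'+h)$. For $\|h\|\le1$ we have $|\Phi(h)|\le\|x-x'\|_*$ and $\|\nabla^2\Phi\|\le2$. A central difference gives
$$\|\nabla\Phi(0)\|\le\|x-x'\|_*/t+t\qquad(0<t\le1).$$
If $\|x-x'\|_*\le1$, optimize over $t$. Otherwise (5) follows from (1). □

### 6.7 Proof of Theorem 4.1

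**Part (i).** Place the centre of the ball at the origin.

If $R<\sigma$, estimate $\nabla G(0)$ with $b_0$ runs and use (7). The error is at most $3\sigma$ with probability at least $8/9$. Since $-\hat v\in N_K(\hat x)$, the residual is then at most $3\sigma+R\le\varepsilon$.

If $K$ contains a ball of radius $6/\sigma$, run the procedure on that ball. We show below that for $R=6/\sigma$ it gives $\|\nabla G(\hat x)\|\le\varepsilon$, which suffices. Since $6/\sigma\le30/\varepsilon$, it remains to analyse $\sigma\le R\le6/\sigma$.

For $n\ge S$ the procedure uses at most $4n+b_0\le18n/\varepsilon^2$ runs. Below, $P$ denotes a quantity bounded by an absolute power of $1/\varepsilon$. Its value may increase from line to line.

*Step 1: comparison with a noiseless sequence.* Put $g_j=\nabla G(x_j)$, and let $w_j,w_j'$ be the errors of $\hat g_j,\hat g_j'$. Define
$$\bar v_0=0,\qquad\bar v_{j+1}=(1-\gamma)\bar v_j+\gamma g_j,$$
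so that $\|\bar v_j\|\le1$. Also put
$$q(v)=\sqrt{\|v\|^2+\sigma^2},\qquad X(v)=-Rv/q(v).$$

Each error has second moment at most $S$. With probability at least $0.99$, all of them have norm at most $20S$. On this event all $x_j$ have norm at most $\rho-1$, where we fix $\rho=1+R(1+20S)/\sigma\le P$.

Conditioning on the earlier of two errors, or on either one if $i=j$, gives $\mathbf E\langle w_i,w_j'\rangle^2\le S^2/n$. By (4), Markov's inequality and a union bound, with probability at least $0.99$ we also have
$$\|w_j\|_*,\quad\|w_j'\|_*,\quad|\langle w_i,w_j'\rangle|\ \le\ P/\sqrt n\qquad\text{for all }i,j.$$

Work on the intersection of these events. The vectors $v_j,v_j',\bar v_j$ are combinations of the $\hat g_i,\hat g_i',g_i$, respectively, with the same nonnegative weights of sum at most 1. Moreover, $|\langle g_i,w\rangle|\le\|w\|_*$ for every $w$. Therefore
$$\|v_j-\bar v_j\|_*\le P/\sqrt n,\qquad\bigl|\langle v_j,v_j'\rangle-\|\bar v_j\|^2\bigr|\le P/\sqrt n.$$
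The denominators in $x_j$ and $X(\bar v_j)$ are at least $\sigma$, so $\|x_j-X(\bar v_j)\|_*\le P/\sqrt n$. By (5),
$$\|g_j-\nabla G(X(\bar v_j))\|\le\tau:=Pn^{-1/4}. \tag{12}$$

*Step 2: descent.* Define
$$e(v)=\nabla G(X(v))-v,\qquad V(v)=G(X(v))-R\sigma^2/q(v).$$
We have $X'(v)=-(R/q)(I-vv^\top/q^2)$ and $\nabla V=X'e$. On the unit ball, therefore,
$$\langle\nabla V,e\rangle\le-\tfrac12R\sigma^2\|e\|^2.$$
Also $\|X'\|\le R/\sigma$ and $\|X''\|\le6R/\sigma^2$. Since $\sigma\le1/8$, the number $A=100\sigma^{-4}$ bounds both the norm and the Lipschitz constant of $\nabla V$ on the unit ball. By (12),
$$V(\bar v_{j+1})-V(\bar v_j)\le-\tfrac12\gamma R\sigma^2\|e(\bar v_j)\|^2+\gamma A\tau+2A\gamma^2.$$

Here $2A\gamma^2S=1/2$. Put $\eta=\sigma^2/(4R)\le\sigma/4$. If $C$ is large enough, then $\tau\le\eta$ and $\gamma A\tau S\le1/2$. Since $V(0)-\inf V\le2$, summation gives
$$V(\bar v_j)\le V(0)+1,\qquad\frac1S\sum_{j<S}\|e(\bar v_j)\|^2\le\frac6{\gamma SR\sigma^2}\le\frac{120\sigma^{11}}R\le\frac{\eta^2}{10}. \tag{13}$$
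The last inequality uses $R\le6/\sigma$ and $\sigma\le1/8$.

With probability at least $0.9$ over $J$, we have $\|e(\bar v_J)\|\le\eta$. By (12), this implies $\|g_J-\bar v_J\|\le2\eta$.

*Step 3: the final estimate.* Write $\hat v=g_J+w$. By (4), with probability at least $0.99$, both $\|w\|_*$ and $\bigl|\|w\|^2-\sigma^2\bigr|$ are at most $P/\sqrt n$. Then
$$\bigl|\|\hat v\|^2-q(g_J)^2\bigr|\le P/\sqrt n.$$
For large $C$ it follows that $\|w\|\le2\sigma$ and $\|\hat x-X(g_J)\|_*\le P/\sqrt n\le\eta^2/4$.

Compare the gradients successively at $\hat x$, $X(g_J)$, $X(\bar v_J)$ and $x_J$. By (5), (1) and (12),
$$\|\nabla G(\hat x)-g_J\|\le\eta+2\eta R/\sigma+\eta\le\sigma.$$
Thus $\|\nabla G(\hat x)-\hat v\|\le3\sigma<\varepsilon$. Since $-\hat v$ is normal to the ball at $\hat x$, this point is $\varepsilon$-stationary on the ball. The total failure probability is at most $0.13$.

Finally, let $R=6/\sigma$. The first inequality in (13) gives $6(1-\sigma/q(\bar v_J))\le3$, so $\|\bar v_J\|\le2\sigma$. Hence
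$$\|\nabla G(\hat x)\|\le2\sigma+2\eta+\sigma\le\varepsilon,$$
as required.

**Part (ii).** This is a standard information argument. Take
$$p(x)=\tfrac12+15\varepsilon\sin\langle u,x\rangle,$$
with $u$ uniform on the unit sphere. Its averaged gradient is $15\varepsilon e^{-1/2}\cos\langle u,x\rangle\,u$. On $\mathbf B$ this is a positive multiple of $u$ of length at least $4\varepsilon$. A $2\varepsilon$-stationary point must therefore satisfy $\|x\|=1$ and $\langle u,x\rangle\le-\sqrt3/2$.

By Proposition 3.1, a successful method with $N$ runs yields a method with $N$ tosses that produces this event with probability at least $0.6$. If the tosses are replaced by fair coins, the output is independent of $u$. The spherical cap bound then gives the event probability at most $e^{-3n/8}$.

Each toss adds at most $4(15\varepsilon)^2$ to the relative entropy between these two experiments. The data processing inequality gives
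$$900N\varepsilon^2\ge0.6\cdot\frac{3n}8-\ln2\ge\frac n{10}$$
for $n\ge6$. □
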